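# A SHORT PROOF THAT BAYES ESTIMATES OF LOCATION CAN BE INCONSISTENT

Claude

*Autonomous unpublished manuscript*

> With a normal prior for a location parameter and a Cauchy-based Dirichlet prior for the error law, Diaconis and Freedman showed that the posterior oscillates between two false values for certain smooth symmetric error densities. Their theorem is proved here by examining the effect of one observation, with no central limit theorem or Laplace approximation. The argument also covers the symmetrized Dirichlet.

*Key words and phrases.* Bayes estimates, inconsistency, Dirichlet priors, exchangeability, influence.

**1. Introduction.** Suppose a location parameter $\theta$ is measured repeatedly, giving

$$X_i=\theta+\varepsilon_i, \tag{1.1}$$

with errors drawn independently from an unknown distribution $F$. Under the prior, let $\theta$ have the standard normal density $f$. Let $F$ be independent of $\theta$ and have the Dirichlet distribution $D_\alpha$, where $\alpha$ is the standard Cauchy law, with density $g(x)=1/[\pi(1+x^2)]$. Write $\pi_n$ for the posterior distribution of $\theta$ given $X_1,\dots,X_n$.

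Diaconis and Freedman (1986, Theorem 1) found a smooth symmetric error density for which $\pi_n$ jumps forever between two wrong answers. The object of this paper is to give a short proof. It applies to every error density $h$ such that

$$h \text{ is symmetric, vanishes off } [-\tfrac43,\tfrac43], \quad\text{and}\quad \int\frac{1-x^2}{(1+x^2)^2}\,h(x)\,dx<0. \tag{1.2}$$

THEOREM 1. *Suppose that in fact $\theta=0$ and the errors are independent with a density $h$ satisfying* (1.2). *There is a positive number $\gamma$, depending on $h$, such that the following hold whenever $0<\eta<\gamma$ and $0<\beta<\frac12$.*

(a) *Almost surely, $\pi_n\{|\theta-\gamma|<\eta \text{ or } |\theta+\gamma|<\eta\}\to1$.*

(b) *The probability that $\pi_n\{|\theta-\gamma|<\eta\}>1-\beta$ tends to $\frac12$. The same is true at $-\gamma$.*

(c) *Almost surely, $\limsup\pi_n\{|\theta-\gamma|<\eta\}=\limsup\pi_n\{|\theta+\gamma|<\eta\}=1$.*

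*Among the densities satisfying* (1.2) *is one which is $C_\infty$, has a strict global maximum at $0$, and is positive throughout $(-\frac43,\frac43)$.*

Diaconis and Freedman also considered a prior that makes the errors symmetric. Draw $G$ from $D_\alpha$, and let $F$ be the average of $G$ and its reflection about $0$. Keep the independent normal prior for $\theta$, and call the posterior $\bar\pi_n$. The next result contains their Theorem 3, including the harder case where $h$ is positive on the interior of its support.

THEOREM 2. *Under the assumptions of Theorem* 1, *assertions* (a), (b) *and* (c) *hold for $\bar\pi_n$, with the same $\gamma$.*

The difficulty is to show that the posterior does not divide its mass between $\gamma$ and $-\gamma$. The original proof approximates the mass near each point from above and below, using the Brownian bridge, the law of the iterated logarithm and Laplace's method. For $\bar\pi_n$ it also requires the empirical process of the pairwise averages. Here the two masses are never approximated. A divided posterior would respond appreciably to the sign of the next observation. But the posterior is a symmetric function of the data, so it can respond very little to any one sign. This comparison replaces the asymptotic analysis for both priors.

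The example, the form of the posteriors, the choice of an $h$ with most of its mass near two points, and the final use of the zero–one law all come from Diaconis and Freedman (1986). See also Freedman and Diaconis (1982) on $M$-estimates, and Doss (1984, 1985) on related priors. The proof of (a) is the standard one for an incorrect model, going back to Berk (1966). Lemma 2.4 is a form of the familiar $\sqrt m$ bound on the total influence of a monotone function of $m$ signs; see O'Donnell (2014, Chapter 2). The tendency of a posterior to choose at random between equally wrong models is studied by Yang and Zhu (2018) and Huggins and Miller (2023), through the central limit theorem. Linero (2026) gives an elementary inconsistency example of another kind, with a prior on the total mass of $\alpha$.

Three classical results are used without proof.

- *The urn scheme* (Ferguson, 1973; Blackwell and MacQueen, 1973). If $G$ has law $D_\alpha$, with $\alpha$ a probability, and $Y_1,Y_2,\dots$ are sampled from $G$, then the law of $Y_k$ given its predecessors is $(\alpha+\delta_{Y_1}+\cdots+\delta_{Y_{k-1}})/k$. Here $\delta_y$ is point mass at $y$.
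- *The Glivenko–Cantelli theorem.* The empirical distribution function of an i.i.d. sample converges uniformly to the true one, almost surely.
- *The zero–one law of Hewitt and Savage* (1955). An event determined by an i.i.d. sequence, and unchanged by finite permutations of it, has probability $0$ or $1$.

Theorem 1 is proved in Section 2, and Theorem 2 in Section 3.

**2. The first prior.** The argument begins with a formula for the posterior. Put

$$L_n(\theta)=\prod_{i=1}^n g(X_i-\theta).$$

LEMMA 2.1. *When $X_1,\dots,X_n$ are distinct, $\pi_n(d\theta)$ is proportional to $L_n(\theta)f(\theta)\,d\theta$.*

PROOF. Under the prior, the errors follow the urn scheme, independently of $\theta$. They are distinct, almost surely, just when each is a fresh draw from $\alpha$. This has chance $1/n!$, and given that it happens, they are independent with density $g$. So on the set where the $X_i$ are distinct, $(\theta,X_1,\dots,X_n)$ has joint density $f(\theta)L_n(\theta)/n!$. Now normalize. □

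This joint density is positive, so any version of the posterior agrees with the formula for Lebesgue-almost all data. The choice of version is therefore immaterial. In the rest of this section, $P$ and $E$ refer to independent variables $X,X_1,X_2,\dots$ with a common density $h$ satisfying (1.2).

The plan is as follows. Lemmas 2.2 and 2.3 locate $\pm\gamma$ and show that the likelihood is negligible elsewhere. Lemmas 2.4 and 2.5 bound the effect of one observation from above and below. Let

$$M(x)=\log(1+x^2),\qquad H(\theta)=E\,M(X-\theta).$$

The function $H$ is even and continuous.

LEMMA 2.2. *For some $\gamma\in(0,1)$, $H$ is strictly decreasing on $[0,\gamma]$ and strictly increasing on $[\gamma,\infty)$.*

PROOF. Set $s=1+\theta^2$. The Cauchy likelihood for the two observations $\pm x$ involves $\theta$ only through $s$:

$$[1+(x-\theta)^2]\,[1+(x+\theta)^2]=(s-x^2)^2+4x^2.$$

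Call this quantity $q(s,x)$. Since $h$ is symmetric, $H(\theta)=K(s)$, where

$$K(s)=\tfrac12E\log q(s,X),\qquad K'(s)=E\,\frac{s-X^2}{q(s,X)}.$$

By (1.2), $K'(1)<0$. Since $X^2\le16/9$, $K'(s)>0$ for $s\ge2$. For $1\le s\le2$ and $|x|\le4/3$, put $u=s-x^2$. Then

$$\frac{\partial}{\partial s}\,\frac{su}{q}=\frac{x^2(4s+4u-u^2)}{q^2}\ \ge\ \frac{x^2[8-(2-u)^2]}{q^2}.$$

This is positive for $x\ne0$, because $0\le2-u\le25/9<\sqrt8$. Hence $sK'(s)$ is strictly increasing on $[1,2]$. So $K'$ has exactly one zero $s_0\in(1,2)$, being negative on $[1,s_0)$ and positive on $(s_0,\infty)$. Take $\gamma=\sqrt{s_0-1}$. □

Fix $\eta$ with $0<\eta<\gamma$. Let $I=(\gamma-\eta,\gamma+\eta)$, let $-I$ be its reflection, and let $N=I\cup(-I)$.

LEMMA 2.3. *There are a constant $c>0$ and an open interval $J$ such that almost surely, for all large $n$,*

$$\sup_{\theta\notin N}L_n(\theta)\le e^{-cn}\inf_{\theta\in J}L_n(\theta).$$

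PROOF. Write $L_n=\pi^{-n}e^{-nH_n}$, where $H_n(\theta)=n^{-1}\sum_{i=1}^nM(X_i-\theta)$. Let $\Phi$ be the distribution function of $h$, and $\Phi_n$ its empirical counterpart. Integrating by parts and using $|M'|\le1$,

$$\sup_\theta|H_n(\theta)-H(\theta)|\le\int_{-4/3}^{4/3}|\Phi_n(x)-\Phi(x)|\,dx. \tag{2.1}$$

The right side tends to $0$ almost surely, by the Glivenko–Cantelli theorem. By Lemma 2.2, there is a $c>0$ with $H\ge H(\gamma)+4c$ off $N$. Choose $J$ around $\gamma$ so that $H\le H(\gamma)+c$ on $J$. Once the right side of (2.1) is at most $c$, we have $H_n\ge H(\gamma)+3c$ off $N$ and $H_n\le H(\gamma)+2c$ on $J$. □

Let $\zeta_i$ be the sign of $X_i$. The $\zeta_i$ are independent, and equal $\pm1$ with chance $\frac12$ each.

LEMMA 2.4. *If $T$ is a symmetric function of $X_1,\dots,X_m$ with values in $[0,1]$, then $E(\zeta_mT)\le1/\sqrt m$.*

PROOF. By symmetry, $E(\zeta_iT)$ is the same for all $i\le m$. So it equals $E(\bar\zeta T)$, where $\bar\zeta$ is the average of $\zeta_1,\dots,\zeta_m$. And $E(\bar\zeta T)\le E|\bar\zeta|\le(E\bar\zeta^2)^{1/2}=1/\sqrt m$. □

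For a probability $\mu$ on the line, let $\mu^x$ be the probability proportional to $g(x-\theta)\,\mu(d\theta)$. This is $\mu$ updated by one observation $x$.

LEMMA 2.5. *There is a constant $\kappa>0$, depending only on $h$ and $I$, such that for every probability $\mu$,*

$$E\{\operatorname{sign}(X)\,\mu^X(0,\infty)\}\ge\kappa\,\mu(I)\,\mu(-I).$$

PROOF. Let $A(x)$ and $B(x)$ be the integrals of $g(x-\theta)\,\mu(d\theta)$ over $\theta>0$ and $\theta\le0$, respectively. Then $\mu^x(0,\infty)=A(x)/Z(x)$, where $Z=A+B$ satisfies $0<Z\le1$.

Fix $x>0$. The difference $g(x-\theta)-g(x+\theta)$ has the sign of $\theta$. Therefore

$$B(x)\le B(-x),\qquad A(x)-A(-x)\ge a(x)\,\mu(I),\qquad B(-x)\ge b(x)\,\mu(-I),$$

where

$$a(x)=\inf_{\theta\in I}\,[g(x-\theta)-g(x+\theta)],\qquad b(x)=\inf_{\theta\in I}g(x-\theta).$$

Both infima are positive, since the closure of $I$ is a compact subset of $(0,\infty)$. Now

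$$\begin{aligned}
\mu^x(0,\infty)-\mu^{-x}(0,\infty)&=\frac{A(x)B(-x)-A(-x)B(x)}{Z(x)Z(-x)}\\
&\ge\frac{[A(x)-A(-x)]\,B(-x)}{Z(x)Z(-x)}\ \ge\ a(x)\,b(x)\,\mu(I)\,\mu(-I).
\end{aligned}$$

Multiply by $h(x)$ and integrate over $x>0$. As $h$ is symmetric, this gives the lemma with $\kappa=\int_0^\infty a(x)b(x)h(x)\,dx$. □

PROOF OF THEOREM 1. Put $U_n=\pi_n(I)$ and $V_n=\pi_n(-I)$.

(a) By Lemmas 2.1 and 2.3, almost surely, for all large $n$,

$$1-U_n-V_n\le e^{-cn}\Big/\int_Jf(\theta)\,d\theta. \tag{2.2}$$

(b) By Lemma 2.1, $\pi_{n+1}=\pi_n^{X_{n+1}}$, and $\pi_{n+1}$ is a symmetric function of $X_1,\dots,X_{n+1}$. Apply Lemma 2.5 given $X_1,\dots,X_n$, and then Lemma 2.4:

$$\kappa\,E(U_nV_n)\le E\{\zeta_{n+1}\,\pi_{n+1}(0,\infty)\}\le\frac1{\sqrt{n+1}}. \tag{2.3}$$

Changing the signs of all the observations preserves their law and interchanges $U_n$ with $V_n$. So the disjoint events $\{U_n>1-\beta\}$ and $\{V_n>1-\beta\}$ have the same probability $p_n$. If neither occurs, and $U_n+V_n\ge1-\beta/2$, then $U_n$ and $V_n$ are both at least $\beta/2$. By Markov's inequality,

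$$0\le1-2p_n\le P\{U_n+V_n<1-\beta/2\}+4\beta^{-2}E(U_nV_n). \tag{2.4}$$

The right side tends to $0$, by (a) and (2.3). Thus $p_n\to\frac12$.

(c) The event that $U_n>1-\beta$ infinitely often has probability at least $\lim p_n=\frac12$. It is unchanged by finite permutations of the data, so its probability is $1$ by the Hewitt–Savage law. Let $\beta\to0$ along a sequence, and argue in the same way for $V_n$.

It remains to exhibit a smooth $h$. Let $\psi(x)=\exp\{-1/(1-x^2)\}$ for $|x|<1$, and $\psi(x)=0$ otherwise. For $0<\tau<1$, take $h$ proportional to

$$\psi(6x-7)+\psi(6x+7)+\psi(x/\tau)+\tau\psi(3x/4).$$

This sum is $C_\infty$, symmetric, and positive exactly on $(-\frac43,\frac43)$. At any $x$, at most one of the first three terms is nonzero. So the sum is at most $\psi(0)+\tau\psi(3x/4)$, with equality at $0$, and it has a strict global maximum there. The first two terms are carried by $1<|x|<\frac43$, where $1-x^2<0$. Before normalization, they make a fixed negative contribution to the integral in (1.2), while the last two contribute $O(\tau)$. Hence (1.2) holds for small $\tau$. □

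REMARK 1. The Bayes estimate for squared error loss is the mean $\hat\theta_n$ of $\pi_n$. As in (2.2), the integral of $|\theta|\,\pi_n(d\theta)$ off $N$ tends to $0$ almost surely. So $|\hat\theta_n-\gamma(U_n-V_n)|\le\eta+o(1)$. Since $\eta$ is arbitrary, (c) gives $\limsup\hat\theta_n=\gamma$ and $\liminf\hat\theta_n=-\gamma$ almost surely.

REMARK 2. The proof also gives a rate in (b). The right side of (2.1) has second moment $O(1/n)$, so (2.2) fails with probability $O(1/n)$. By (2.3) and (2.4), $p_n=\frac12+O(n^{-1/2})$.

**3. The second prior.** The posterior now has atoms. For $i<j$, put

$$\theta_{ij}=\tfrac12(X_i+X_j),\qquad d_{ij}=\tfrac12(X_i-X_j),$$

and let

$$\nu_n(d\theta)=f(\theta)\,d\theta+\sum_{1\le i<j\le n}\frac{f(\theta_{ij})}{4g(d_{ij})}\,\delta_{\theta_{ij}}(d\theta). \tag{3.1}$$

Let $\Delta_n$ be the set where the $X_i$ are distinct and the $\theta_{ij}$ are distinct. Its complement is Lebesgue-null.

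LEMMA 3.1. *On $\Delta_n$, $\bar\pi_n(d\theta)$ is proportional to $L_n(\theta)\,\nu_n(d\theta)$.*

PROOF. Under the prior, $\varepsilon_i=\sigma_iY_i$, where the $Y_i$ follow the urn scheme and the $\sigma_i$ are independent fair signs. If $Y_i=Y_j$, then either $\sigma_i=\sigma_j$ and $X_i=X_j$, or $\sigma_i=-\sigma_j$ and $\theta_{ij}=\theta$. So on $\Delta_n$ at most one pair of $Y$'s is tied, and a tied pair carries opposite signs.

The case of no ties contributes $f(\theta)L_n(\theta)/n!$ to the joint density of $\theta$ and the data, as in Lemma 2.1.

Next fix $i<j$. Suppose the urn copies $Y_i$ at step $j$ and makes a fresh draw at every other step, and that $\sigma_j=-\sigma_i$. This has chance $1/(2\,n!)$. Given that it happens, $\varepsilon_j=-\varepsilon_i$, while $\theta$ and the $\varepsilon_k$ with $k\ne j$ are independent, with densities $f$ and $g$. The linear map from these $n$ variables to the data has determinant $\pm2$. So this case has $\theta=\theta_{ij}$, and its contribution to the density of the data is

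$$\frac1{4\,n!}\,f(\theta_{ij})\,g(d_{ij})\prod_{k\ne i,j}g(X_k-\theta_{ij})=\frac1{n!}\,\frac{f(\theta_{ij})}{4g(d_{ij})}\,L_n(\theta_{ij}).$$

Add the contributions and normalize. □

REMARK. As before, the formula determines the posterior for Lebesgue-almost all data. Lemma 3.1 of Diaconis and Freedman (1986) has $\frac12$ where (3.1) has $\frac14$. The extra factor here is the chance of opposite signs. The value of the constant plays no part below.

PROOF OF THEOREM 2. Return to sampling from $h$, and put $U_n=\bar\pi_n(I)$, $V_n=\bar\pi_n(-I)$. Since $|d_{ij}|\le4/3$, the weights in (3.1) are bounded. So $\nu_n$ has total mass at most $Cn^2$ for some constant $C$, while $\nu_n(J)\ge\int_Jf$. By Lemma 2.3, the bound (2.2) holds with an extra factor $Cn^2$. This proves (a).

Turn to (2.3). The measure $\bar\pi_{n+1}$ has one atom for each of the $\binom{n+1}2$ pairs of observations. By exchangeability, the masses of these atoms all have the same expectation. Let $W_n$ be the total mass of the $n$ atoms involving $X_{n+1}$. Then

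$$EW_n\le n\Big/\binom{n+1}2=\frac2{n+1}.$$

Deleting these atoms from $\nu_{n+1}$ leaves $\nu_n$. So $\bar\pi_{n+1}$, conditioned to avoid them, is $\bar\pi_n^{X_{n+1}}$. Consequently,

$$\big|\bar\pi_{n+1}(0,\infty)-\bar\pi_n^{X_{n+1}}(0,\infty)\big|\le W_n.$$

Lemmas 2.5 and 2.4 now give

$$\kappa\,E(U_nV_n)\le E\{\zeta_{n+1}\,\bar\pi_{n+1}(0,\infty)\}+EW_n\le\frac1{\sqrt{n+1}}+\frac2{n+1}. \tag{3.2}$$

Finally, $\bar\pi_n$ is a symmetric function of the data, and is reflected when all their signs are changed. So (b) and (c) follow exactly as in Section 2, with (3.2) in place of (2.3). □
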